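# Properly Learning Shallow Decision Trees under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper learner for decision trees must return a decision tree, ideally one no larger than the target. Blanc, Lange, Qiao and Tan (JACM, 2022) showed that membership queries reduce the time for this task from $n^{O(\log n)}$ to $n^{O(\log\log n)}$ under the uniform distribution. Their argument rests on an influence inequality that can fail when features are dependent. We show that for trees of logarithmic depth, the same running time is achievable under **every** distribution. Given examples from an unknown distribution and query access to a tree of depth $d$ and size $s$, our algorithm returns a tree of depth at most $d$, size at most $s$ and error at most $\epsilon$ in time $(d/\epsilon)^{O(d)}\cdot\tilde O(n)$. The features may be Boolean or real. At constant accuracy, this lowers the exponent from $O(d^2)$ to $O(d\log d)$, which is optimal up to the logarithm. We also properly learn size-$s$ Boolean trees of unrestricted depth in time $s^{O(\log\log s)}\cdot\tilde O(n)$, at constant accuracy, whenever the probability of a conjunction decays exponentially with its length. This covers all Ising models of bounded width, including low-temperature ones.

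## 1 Introduction

Decision trees are often chosen because a person can read them. A learner preserves this benefit only if its output is again a small tree. Polynomial-time query algorithms for decision trees have been known for three decades (Kushilevitz and Mansour, 1993; Bshouty, 1995), but they return polynomials or depth-three formulas. The cost of returning a tree is the subject of a separate line of work (Ehrenfeucht and Haussler, 1989; Mehta and Raghavan, 2002; Blanc et al., 2020, 2022a; Koch et al., 2023).

For polynomial-size trees, that cost stood at $n^{O(\log n)}$ until Blanc et al. (2022a) lowered it to $n^{O(\log\log n)}$ for uniformly distributed inputs. Koch et al. (2023) then proved that the problem is NP-hard when both the distribution and the depth are unrestricted.

Uniformity plays two roles in the positive result. It makes a size-$s$ tree effectively of depth $O(\log s)$, and it makes the features independent. To our knowledge, it has remained open whether independence is needed: for general dependent features, the best bound was $n^{O(\log n)}$ even for trees of depth $O(\log n)$. We show that small depth alone suffices.

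### 1.1 Pruning by Influence and Pruning by Certificates

The influence of feature $i$ on a Boolean function $f$ is the probability that flipping $x_i$ changes $f(x)$. Under the uniform distribution, every balanced function with a shallow tree has an influential feature (O'Donnell et al., 2005). Blanc et al. (2022a) proved more: a tree can be pruned, at little cost in accuracy, until every node tests a feature that is influential at that node. Few features can be influential at once, so one can search over all such trees.

This fails without independence. Let $f$ be the majority of $d$ bits, with $d$ odd, and draw $x$ from the equal mixture of $\mathrm{Ber}(1/4)^n$ and $\mathrm{Ber}(3/4)^n$. Then $f$ is balanced and has depth $d$, yet every influence is at most $(3/4)^{(d-1)/2}$. Pruning a node amounts to overwriting a feature, and overwrites that are harmless one at a time can be harmful together.

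We therefore measure relevance through certificates. For each example $x$, we use queries to find a short list $C(x)$ of features whose values force the label of $x$. The *frequency* of a feature at a node is the fraction of the examples there whose lists contain it. Since the lists are short, few features are frequent. Since any number of features outside $C(x)$ can be overwritten together, the errors caused by pruning obey a union bound. Neither fact depends on the distribution.

### 1.2 Our Contributions

Throughout, $n\ge2$ and $\epsilon,\delta\in(0,1/2]$. Trees use tests of the form $x_i\le\theta$, and the size of a tree is its number of leaves.

**Theorem 1.1 (Main Result).** *There is an algorithm with the following guarantee. Let $f$ be computed by a decision tree $T$ of depth at most $d$ on $n$ Boolean or real features, and let $\mathcal D$ be any distribution. Given $d,\epsilon,\delta$, examples from $\mathcal D$ and membership queries to $f$, the algorithm returns, with probability at least $1-\delta$, a tree $\hat T$ with*
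$$
\operatorname{depth}(\hat T)\le d,\qquad \operatorname{size}(\hat T)\le \operatorname{size}(T),\qquad \Pr_{x\sim\mathcal D}[\hat T(x)\ne f(x)]\le\epsilon .
$$
*It uses $\operatorname{poly}(2^d,1/\epsilon)\log^2(n/\delta)$ examples and queries, and runs in time*
$$
(d/\epsilon)^{O(d)}\cdot n\log^2(n/\delta).
$$

For $d=O(\log n)$ and $\epsilon\ge1/\operatorname{polylog}(n)$, the time is $n^{O(\log\log n)}$.

Our second result removes the depth bound under a mild condition on the distribution. Call a distribution on $\{0,1\}^n$ *$\lambda$-spread* if, for every $k$, each conjunction of $k$ literals on distinct variables has probability at most $\lambda^k$.

**Theorem 1.2 (Trees of Unrestricted Depth).** *Fix $\lambda\in[1/2,1)$. Let $f:\{0,1\}^n\to\{0,1\}$ be computed by a decision tree of size $s\ge2$, and let $\mathcal D$ be an unknown $\lambda$-spread distribution. Given $s,\epsilon,\delta$, examples and membership queries, an algorithm returns, with probability at least $1-\delta$, a tree of size at most $s$ and error at most $\epsilon$. It uses $(s/\epsilon)^{O_\lambda(1)}\log^2(n/\delta)$ examples and queries, and runs in time*
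$$
(s/\epsilon)^{O_\lambda(\log((\log s)/\epsilon))}\cdot n\log^2(n/\delta).
$$

The uniform distribution is the case $\lambda=1/2$, where Theorem 1.2 recovers the realizable guarantee of Blanc et al. (2022a). Larger values of $\lambda$ allow strong correlations, as in the mixture of Section 1.1.

### 1.3 Broader Context of Proper Learning

The table lists running times at constant $\epsilon$ for returning a tree no larger than a Boolean target. It omits factors polynomial in $n$.

| Target | Distribution | Previous best | This paper |
|---|---|---|---|
| size $s$ | uniform | $s^{O(\log\log s)}$ | $s^{O(\log\log s)}$ |
| size $s$ | $\lambda$-spread | $s^{O(\log s)}$ | $s^{O(\log\log s)}$ |
| depth $d$ | arbitrary | $2^{O(d^2)}$ | $2^{O(d\log d)}$ |

The earlier bounds in the last two rows come from using queries to discard irrelevant features and then running an exhaustive dynamic program on the rest. The remaining combination, size $s$ under an arbitrary distribution, is the NP-hard one.

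## 2 Related Works

**Proper algorithms.** Ehrenfeucht and Haussler (1989) learn size-$s$ trees from random examples under any distribution in time $n^{O(\log s)}$, though their output may be much larger than the target. Dynamic programming over restrictions finds the best tree of a given size and depth $d$ in time $n^{O(d)}$ (Mehta and Raghavan, 2002). Bshouty and Haddad-Zaknoon (2021) give a distribution-free treatment and use queries to reduce the dependence on $n$. The greedy method of Blanc et al. (2020) builds trees of quasi-polynomial size under the uniform distribution.

The closest work is Blanc et al. (2022a). From it we take the plan of proving a pruning lemma and then searching over the pruned trees. Our measure of relevance and the proofs of our pruning lemmas are different.

**Dependent features.** Awasthi et al. (2013) learn logarithmic-depth trees with local queries under smooth distributions. Chandrasekaran et al. (2026) extend low-degree learning to high-temperature Ising models. These algorithms do not return decision trees.

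**Certificates.** Building a certificate from disjoint sensitive blocks is due to Nisan (1991), and Algorithm 1 is a randomized implementation of that construction. Its block-shrinking step is a form of delta debugging (Zeller and Hildebrandt, 2002). Blanc et al. (2021, 2022b) study how to find certificates with queries. Smyth (2002) used variables that occur often in certificates to construct approximating trees under the uniform distribution, with depth quadratic in the certificate size. Restricting thresholds to quantiles is standard in tree software (Chen and Guestrin, 2016).

## 3 Preliminaries

**Setting.** The domain is $X=X_1\times\dots\times X_n$ with $X_i\subseteq\mathbb R$, which includes $\{0,1\}^n$ and $\mathbb R^n$. The target $f:X\to\{0,1\}$ is computed by an unknown tree $T$. The learner has two operations:

- *Example:* receive $(x,f(x))$ with $x\sim\mathcal D$.
- *Membership query:* receive $f(x)$ for a chosen $x\in X$.

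Each takes $O(n)$ time. Copying or comparing feature values takes unit time. We allow the trivial threshold $\theta=-\infty$.

**Notation.** We write $\operatorname{depth}_T(x)$ for the number of tests that $T$ performs on $x$. A sample $S$ is a multiset of $m$ examples, in which copies of a point count as different examples. The error of a tree $T'$ is $\operatorname{err}_{\mathcal D}(T')$ under $\mathcal D$ and $\operatorname{err}_S(T')$ on the sample.

Fix a point $x$ and a *baseline* $b\in X$. For $B\subseteq[n]$, the *hybrid* $x^B\in X$ agrees with $b$ on $B$ and with $x$ elsewhere. A set $C\subseteq[n]$ is an *$r$-certificate* for $x$, relative to $b$ and $T$, if
$$
f(x^B)=f(x)\qquad\text{whenever } B\cap C=\emptyset\ \text{ and }\ \operatorname{depth}_T(x^B)\le r .
$$
When $T$ has depth at most $r$, the depth condition holds for every hybrid.

Suppose each $x\in S$ has been assigned a set $C(x)$, and fix $\tau\in(0,1)$. For nonempty $A\subseteq S$, the set of *frequent* features is
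$$
F(A)=\bigl\{i\in[n] : |\{x\in A: i\in C(x)\}|\ge\tau|A|\bigr\}.
$$
The *grid* $\Theta_i(A)$ is defined as follows. Group all thresholds $\theta$ by the integer
$$
\left\lfloor \frac{|\{x\in A:x_i\le\theta\}|}{\tau|A|}\right\rfloor,
$$
and take the least member of each nonempty group. This member is either $-\infty$ or a value of feature $i$ on $A$.

Finally, consider an internal node of a tree. Let $A$ be the set of examples reaching it, and let $U$ be the set of features tested at its proper ancestors. The node is *admissible* if $A\ne\emptyset$ and its test $x_i\le\theta$ satisfies
$$
i\in F(A)\cup U\qquad\text{and}\qquad\theta\in\Theta_i(A).
$$
A tree is admissible if all its internal nodes are.

## 4 Main Theoretical Results

This section describes the learner, discusses the strength of its guarantee, and proves Theorem 1.1.

### 4.1 The Certificate-Guided Algorithm

The first routine repeatedly finds a small set of new features whose replacement changes the label, and adds that set to the certificate.

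**Algorithm 1:** $\mathrm{Certify}(x,b,r,s,\eta)$

1. Set $N=\lceil2^r\ln(2r/\eta)\rceil$, $K=\lceil\log_2(2srN/\eta)\rceil$ and $C=\emptyset$.
2. Repeat $r$ times:
   - (a) Draw $N$ independent uniformly random subsets of $[n]\setminus C$. If every drawn set $B$ has $f(x^B)=f(x)$, return $C$. Otherwise let $B$ be a drawn set with $f(x^B)\ne f(x)$.
   - (b) While $|B|>K$, partition $B$ into $K+1$ parts whose sizes differ by at most one. If some part $P$ has $f(x^{B\setminus P})\ne f(x)$, replace $B$ by $B\setminus P$. If no part does, return $C$.
   - (c) Replace $C$ by $C\cup B$.
3. Return $C$.

The learner certifies each example once. It makes no further queries after that.

**Algorithm 2:** $\mathrm{LearnTree}(k,s,\epsilon,\delta)$

1. Draw a sample $S$ of $m=\lceil c_0\epsilon^{-2}(s\ln(ns/\epsilon)+\ln(1/\delta))\rceil$ examples, where $c_0$ is a sufficiently large absolute constant. Let $b$ be the first example, and set $\tau=\epsilon/(8k)$.
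2. For each $x\in S$, set $C(x)=\mathrm{Certify}(x,b,2k,s,\epsilon/16)$, using independent randomness.
3. For each $t\le s$, find a tree $T_t$ that minimizes $\operatorname{err}_S$ among admissible trees of depth at most $k$ and size at most $t$.
4. Return $T_t$ for the least $t$ with $\operatorname{err}_S(T_t)\le3\epsilon/4$. If there is none, report failure.

### 4.2 Performance Guarantee for Arbitrary Distributions

We obtain Theorem 1.1 by running Algorithm 2 with $k=d\ge1$ and $s=2^d$. In particular, the learner does not need to know the size of $T$.

The exponent $O(d\log d)$ is optimal up to the logarithm. To see this, let $f$ be a uniformly random function on $\{0,1\}^d$, which has depth at most $d$, and let $\mathcal D$ be uniform. A learner that sees $q$ labels has expected error at least $(1-q2^{-d})/2$. Success with $\epsilon=\delta=1/8$ gives expected error at most $1/4$, so it requires $q\ge2^{d-1}$.

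### 4.3 Proof of the Main Theorem

We first show that Algorithm 1 finds short certificates (Lemma 4.1), so that each node has few admissible tests (Lemma 4.2). The central step is that the target can be pruned to an accurate admissible tree (Lemma 4.3). Routine arguments then bound the cost of the search (Lemma 4.4) and transfer accuracy from the sample to $\mathcal D$ (Lemma 4.5).

**Lemma 4.1 (Short Certificates).** *Algorithm 1 always returns a set of size at most $rK$ and makes $O(r(N+K^2\log n))$ queries. If $\operatorname{size}(T)\le s$ and $\operatorname{depth}_T(x)\le r$, then its output is an $r$-certificate for $x$ with probability at least $1-\eta$.*

*Proof.* Each round adds at most $K$ features. Each successful iteration of step (b) removes at least $\lfloor|B|/(K+1)\rfloor\ge|B|/(2K+2)$ elements. A round therefore has $O(K\log n)$ iterations, each with at most $K+1$ queries. This proves the first claim.

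For the second claim, note that the points reaching a leaf $\ell$ of $T$ form a box $I_1\times\dots\times I_n$. Define
$$
Y_\ell=\{i:x_i\notin I_i\},\qquad Z_\ell=\{i:b_i\notin I_i\}.
$$
Both sets consist of features tested on the path to $\ell$, and
$$
x^B\text{ reaches }\ell\iff Y_\ell\subseteq B\ \text{ and }\ Z_\ell\cap B=\emptyset. \tag{1}
$$
We exclude two bad events.

The first is that some set drawn in step (a) contains $Y_\ell$ for a leaf $\ell$ with $|Y_\ell|>K$. Conditionally on the past, a given draw contains a given such set with probability at most $2^{-K}$. This event therefore has probability at most $rNs2^{-K}\le\eta/2$.

The second is that step (a) returns a set $C$ that is not an $r$-certificate. Suppose the current $C$ is not one. Then some hybrid $x^{B_0}$ with $B_0\cap C=\emptyset$ reaches a leaf $\ell$ of depth at most $r$ whose label differs from $f(x)$. By (1), $Y_\ell$ is disjoint from both $C$ and $Z_\ell$. For a uniformly random $B\subseteq[n]\setminus C$, the hybrid $x^B$ thus reaches $\ell$ with probability
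$$
2^{-|Y_\ell|-|Z_\ell\setminus C|}\ge2^{-r}.
$$
Summing over rounds, the second event has probability at most $r\exp(-N2^{-r})\le\eta/2$.

Assume that neither event occurs. During step (b), let $\ell$ be the leaf reached by the current hybrid $x^B$. The set $B$ contains $Y_\ell$ and is contained in a drawn set, so $|Y_\ell|\le K$. One of the $K+1$ parts therefore misses $Y_\ell$. By (1), removing that part keeps the hybrid in $\ell$. Hence the algorithm never returns in step (b). If it returns in step (a), the output is an $r$-certificate.

It remains to consider the case where all $r$ rounds are completed. Let $Q$ be the set of features that $T$ tests on $x$, so $|Q|\le r$. Any $B$ disjoint from $Q$ has $f(x^B)=f(x)$. The $r$ sets added in step (c) are pairwise disjoint and each changes the label, so each meets $Q$. It follows that $Q\subseteq C$, and $C$ is an $r$-certificate. ∎

The set $C(x)$ need not contain the features that $T$ tests on $x$, and it may omit even the root. The next lemma uses only its size.

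**Lemma 4.2 (Few Admissible Tests).** *Suppose $|C(x)|\le c$ for all $x\in S$, and let $A\subseteq S$ be nonempty. Then $|F(A)|\le c/\tau$ and $|\Theta_i(A)|\le1+1/\tau$. For every $i$ and $\theta$, there is $\theta'\in\Theta_i(A)$ such that the tests $x_i\le\theta$ and $x_i\le\theta'$ disagree on fewer than $\tau|A|$ examples of $A$.*

*Proof.* Counting pairs $(x,i)$ with $x\in A$ and $i\in C(x)$ gives $\tau|A|\,|F(A)|\le c|A|$. The integer that indexes a group of thresholds lies in $[0,1/\tau]$, which bounds the size of the grid. Two thresholds in the same group select nested subsets of $A$ whose sizes differ by less than $\tau|A|$. ∎

We now prune the target. A real feature can be tested several times on one path, so the decision to keep or overwrite it must be consistent along that path. This is the reason for the common baseline and for the set $U$ in the definition of admissibility.

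**Lemma 4.3 (Distribution-Free Pruning).** *Let $T$ have depth at most $k$, and let all examples share the baseline $b$. Suppose $C(x)$ is a $2k$-certificate for all but $u$ examples $x\in S$. Then there is an admissible tree $T'$ of depth at most $k$ and size at most $\operatorname{size}(T)$ with*
$$
\operatorname{err}_S(T')\le u/m+k\tau .
$$

*Proof.* We define a tree $\mathrm{Prune}(v,A,U,R)$ recursively. Here $v$ is a node of $T$, $A$ is a set of examples, $U$ is the set of features kept so far, and $R$ is the set of features overwritten so far. If $v$ is a leaf, return it. Otherwise, if $A$ is empty, return a leaf with any label. In the remaining case, let $v$ test $x_i\le\theta$, and apply one of two rules.

- **Skip.** If $i\in R$ or $i\notin F(A)\cup U$, let $v'$ be the child of $v$ selected by the value $b_i$. Return $\mathrm{Prune}(v',A,U,R\cup\{i\})$.
- **Keep.** Otherwise, take $\theta'\in\Theta_i(A)$ from Lemma 4.2 and create a node testing $x_i\le\theta'$. This test splits $A$ into $A_\le$ and $A_>$. With $v_\le$ and $v_>$ the corresponding children of $v$, attach the subtrees $\mathrm{Prune}(v_\le,A_\le,U\cup\{i\},R)$ and $\mathrm{Prune}(v_>,A_>,U\cup\{i\},R)$.

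Let $T'=\mathrm{Prune}(\mathrm{root},S,\emptyset,\emptyset)$. By induction, the result of each call has no greater depth or size than the subtree of $T$ rooted at $v$. In each call, $A$ is exactly the set of examples reaching the current position in $T'$, and $U$ is the set of features tested above that position. Hence $T'$ is admissible.

A feature enters $R$ only when it is outside $U$, and it enters $U$ only when it is outside $R$. Thus $U\cap R=\emptyset$ in every call.

Say that a call *harms* an example $x\in A$ in either of two cases:

1. The call skips a feature $i\notin R$, and $i\in C(x)$.
2. The call keeps a node, and the thresholds $\theta$ and $\theta'$ send $x$ to different sides.

In the first case $i\notin F(A)$, so fewer than $\tau|A|$ examples are harmed. In the second case the same bound follows from Lemma 4.2. The calls containing a given example follow one root-to-leaf path of $T$, so at most $k$ of them are at internal nodes. The sizes $|A|$ over all calls at internal nodes therefore sum to at most $km$. At most $k\tau m$ examples are harmed in total.

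Now take an unharmed example $x$ for which $C(x)$ is a $2k$-certificate. Its calls end at a leaf $\ell$ of $T$, with final sets $U$ and $R$, and $T'(x)$ is the label of $\ell$. Since $x$ is unharmed, $R\cap C(x)=\emptyset$.

We claim that the hybrid $x^R$ reaches $\ell$ in $T$. At a skipped node on the path, the tested feature belongs to $R$. The hybrid has the baseline value there, so it follows the chosen child. At a kept node, the tested feature belongs to $U$ and hence not to $R$. The hybrid has the value of $x$ there, and $\theta$ and $\theta'$ route this value in the same way. This proves the claim, and so
$$
T'(x)=f(x^R)=f(x).
$$
Thus $T'$ errs on at most $u+k\tau m$ examples. ∎

The next two lemmas are proved in Appendix A.

**Lemma 4.4 (Cost of the Search).** *If $s\le2^k$, then Algorithm 2 uses $\operatorname{poly}(2^k,1/\epsilon)\log^2(n/\delta)$ examples and queries. It can be implemented in time $(k/\epsilon)^{O(k)}\,n\log^2(n/\delta)$.*

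**Lemma 4.5 (Uniform Convergence).** *With probability at least $1-\delta/2$, the following holds for all trees $T'$ of size at most $s$. Each of the events $\{T'(x)\ne f(x)\}$ and $\{T'(x)=1\}$ has empirical probability on $S$ within $\epsilon/8$ of its probability under $\mathcal D$.*

*Proof of Theorem 1.1.* Run Algorithm 2 with $k=d$ and $s=2^d$. Lemma 4.4 gives the resource bounds.

Condition on $S$. The calls to Algorithm 1 are then independent, and by Lemma 4.1 each fails with probability at most $\epsilon/16$. By Hoeffding's inequality, at most $\epsilon m/8$ of them fail, except with probability $\exp(-m\epsilon^2/128)\le\delta/2$. Assume this bound and the conclusion of Lemma 4.5. Together they hold with probability at least $1-\delta$.

Lemma 4.3 gives an admissible tree of depth at most $d$ and size at most $\operatorname{size}(T)$ whose sample error is at most $\epsilon/8+d\tau=\epsilon/4$. Step 4 therefore returns a tree $\hat T$ of depth at most $d$ and size at most $\operatorname{size}(T)$. By Lemma 4.5,
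$$
\operatorname{err}_{\mathcal D}(\hat T)\le\frac{3\epsilon}4+\frac\epsilon8\le\epsilon. \qquad ∎
$$

## 5 Algorithmic Implications for Trees of Unrestricted Depth

We now take $X=\{0,1\}^n$ and drop the bound on the depth of $T$. We cannot simply truncate $T$ and apply Theorem 1.1. Queries are still answered by the full tree, and pruning can divert examples into deep parts that $\mathcal D$ rarely visits. Lemma 4.1 already allows the full tree to be deep. To control the diverted examples, we always prune toward the smaller subtree.

### 5.1 Pruning Toward the Smaller Subtree

We make two changes to Algorithm 2:

- The baseline of each example $x$ is its bitwise complement, so $x^B$ is $x$ with the bits in $B$ flipped.
- Every grid $\Theta_i(A)$ is $\{0\}$, so each test reads one bit.

Lemma 4.1 holds for any baseline, and Lemmas 4.4 and 4.5 are unaffected.

**Theorem 5.1.** *Let $f:\{0,1\}^n\to\{0,1\}$ be computed by a tree $T$ of size at most $s$, where $s\ge2$, and let $k\ge\log_2s$ be an integer. Suppose every conjunction of $k$ literals on distinct variables has probability at most $\epsilon/(8s)$ under $\mathcal D$. Then, with probability at least $1-\delta$, the modified algorithm returns a tree of size at most $s$ and error at most $\epsilon$. It obeys the resource bounds of Lemma 4.4.*

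*Proof.* By removing redundant nodes, we may assume that each node of $T$ reads one bit and that no variable repeats on a path. As in the proof of Theorem 1.1, two statements hold together with probability at least $1-\delta$: the conclusion of Lemma 4.5, and the bound of $\epsilon m/8$ on the number of examples with $\operatorname{depth}_T(x)\le k$ that fail to receive a $2k$-certificate. Assume both.

*Few examples go deep.* Let $W$ be any tree of size at most $s$ that reads distinct bits along each path. It has at most $s$ nodes at depth $k$, and each is reached with probability at most $\epsilon/(8s)$. Thus $\Pr_{\mathcal D}[\operatorname{depth}_W(x)>k]\le\epsilon/8$. The indicator of this event is computed by relabeling the leaves of $W$, so Lemma 4.5 gives
$$
|\{x\in S:\operatorname{depth}_W(x)>k\}|\le\epsilon m/4. \tag{2}
$$
This holds for all such $W$ simultaneously, including those that depend on $S$.

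*Pruning.* Define $\mathrm{Prune}(v,A)$ with the same stopping cases as in Lemma 4.3. Suppose $v$ reads $x_i$. If $i\in F(A)$, keep the node and recurse on both children with the corresponding parts of $A$. Otherwise, skip to a child with at most half as many leaves as $v$, passing all of $A$ to it. The tree $T'=\mathrm{Prune}(\mathrm{root},S)$ is admissible, has size at most $s$, and repeats no variable on a path.

Each skip at least halves the number of leaves below the current node. An example therefore takes part in at most $\log_2s\le k$ skips. Say that a skip of feature $i$ harms $x\in A$ if $i\in C(x)$. Each skip harms fewer than $\tau|A|$ examples, so at most $k\tau m=\epsilon m/8$ examples are harmed in total.

*Accuracy.* Let $x$ be an unharmed example that has a $2k$-certificate and satisfies $\operatorname{depth}_{T'}(x)\le k$. Its calls trace a path in $T$ with at most $k$ kept nodes and at most $k$ skipped nodes. They end at a leaf $\ell$ of depth at most $2k$, whose label is $T'(x)$.

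Let $B$ be the set of skipped variables on which $x$ disagrees with this path. The variables on the path are distinct, so $x^B$ reaches $\ell$. Since $x$ is unharmed, $B\cap C(x)=\emptyset$. Hence $T'(x)=f(x^B)=f(x)$.

Now cut $T'$ off at depth $k$, labeling the new leaves arbitrarily. The resulting tree $T''$ is admissible and has depth at most $k$ and size at most $s$. It can err only on examples that have depth greater than $k$ in $T$, have depth greater than $k$ in $T'$, have depth at most $k$ in $T$ but lack a certificate, or are harmed. Applying (2) to $T$ and to $T'$ gives
$$
\operatorname{err}_S(T'')\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon8+\frac\epsilon8=\frac{3\epsilon}4 .
$$
Step 4 therefore returns a tree of size at most $s$. By Lemma 4.5, its error is at most $7\epsilon/8$. ∎

*Proof of Theorem 1.2.* Take $k=\lceil\ln(8s/\epsilon)/\ln(1/\lambda)\rceil$. Then $\lambda^k\le\epsilon/(8s)$, and $k\ge\log_2s$ because $\lambda\ge1/2$. Theorem 5.1 applies, with
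$$
2^k=(s/\epsilon)^{O_\lambda(1)}\qquad\text{and}\qquad(k/\epsilon)^{O(k)}=(s/\epsilon)^{O_\lambda(\log((\log s)/\epsilon))}. \qquad ∎
$$

### 5.2 Distributions Covered

Suppose that, in some order of the variables, each value of each bit has conditional probability at most $\lambda$ given the earlier bits. Conditioning on one bit at a time shows that the distribution is $\lambda$-spread. By averaging, the same holds if the bound is given conditionally on all other bits. Theorem 1.2 therefore applies to the following families, and the learner needs to know only $\lambda$.

- **Ising models of bounded width.** Let $\Pr[\sigma]\propto\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i)$ on $\{\pm1\}^n$, with $J$ symmetric and $|h_i|+\sum_{j\ne i}|J_{ij}|\le w$ for all $i$. This is spread with $\lambda=1/(1+e^{-2w})$. No mixing or correlation-decay assumption is needed.
- **Bayesian networks.** Any network whose conditional probabilities lie in $[1-\lambda,\lambda]$ is $\lambda$-spread, whatever its in-degrees.
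- **Perturbed distributions.** Draw from an arbitrary distribution and flip each bit independently with probability $\rho\in(0,1/2]$. Conditionally on the original draw, the result is $(1-\rho)$-spread, so it is also $(1-\rho)$-spread unconditionally.
- **Mixtures.** A mixture of any number of $\lambda$-spread distributions is $\lambda$-spread.

## 6 Conclusion

Almost-polynomial proper learning of decision trees does not require independent features. Certificate frequencies leave few candidate splits at each node and support pruning under any distribution. With membership queries and constant accuracy, the complexity of properly learning depth-$d$ trees is therefore $2^{\tilde\Theta(d)}$, up to a factor nearly linear in $n$. The same method learns trees of any depth under spread distributions.

## 7 Limitations

The target must be a decision tree on the whole domain, because the queried hybrids may lie outside the support of $\mathcal D$. Under the uniform distribution, Blanc et al. (2022a) also handle agnostic noise, which we do not. In the distribution-free agnostic model, membership queries are known not to help (Feldman, 2009).

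Our running time is not polynomial in $1/\epsilon$. It improves the exponent of the $2^{O(d^2)}$ bound when $\log(1/\epsilon)=o(d)$.

## 8 Future Direction

Removing the factor $\log d$ from the exponent would give polynomial-time proper learning of logarithmic-depth trees at constant accuracy. A second question concerns targets whose depth $d$ is much larger than $\log s$. If the output may be larger than the target, can such trees be learned under every distribution in time $(d/\epsilon)^{O(\log s)}\operatorname{poly}(n)$?

## References

- P. Awasthi, V. Feldman and V. Kanade. Learning using local membership queries. COLT, 2013.
- G. Blanc, J. Lange and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. ITCS, 2020.
- G. Blanc, J. Lange and L.-Y. Tan. Provably efficient, succinct, and precise explanations. NeurIPS, 2021.
- G. Blanc, J. Lange, M. Qiao and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *Journal of the ACM*, 2022a.
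- G. Blanc, C. Koch, J. Lange and L.-Y. Tan. The query complexity of certification. STOC, 2022b.
- N. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 1995.
- N. Bshouty and C. Haddad-Zaknoon. On learning and testing decision tree. arXiv:2108.04587, 2021.
- G. Chandrasekaran, J. Gaitonde, A. Moitra and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
- T. Chen and C. Guestrin. XGBoost: a scalable tree boosting system. KDD, 2016.
- A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.
- V. Feldman. On the power of membership queries in agnostic learning. *JMLR*, 2009.
- C. Koch, C. Strassle and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. FOCS, 2023.
- E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.
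- D. Mehta and V. Raghavan. Decision tree approximations of Boolean functions. *Theoretical Computer Science*, 2002.
- N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 1991.
- R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. FOCS, 2005.
- C. Smyth. Reimer's inequality and Tardos' conjecture. STOC, 2002.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
- A. Zeller and R. Hildebrandt. Simplifying and isolating failure-inducing input. *IEEE Transactions on Software Engineering*, 2002.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 4.4 (Cost of the Search)

With $r=2k$, $\eta=\epsilon/16$ and $s\le2^k$, we have
$$
N=O(4^k\log(k/\epsilon)),\qquad K=O(k+\log(1/\epsilon)),\qquad m\le\operatorname{poly}(2^k,1/\epsilon)\log(n/\delta).
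$$
By Lemma 4.1, step 2 makes $O(mk(N+K^2\log n))$ queries, with $O(n)$ work per query. This gives the claimed query bound and fits within the claimed time.

Every set $C(x)$ has size at most $c=2kK$. By Lemma 4.2, a node at depth less than $k$ has at most
$$
M=(k+c/\tau)(1+1/\tau)\le(k/\epsilon)^{O(1)}
$$
admissible tests.

We implement step 3 by a recursion $\mathrm{Search}(A,U,h)$. For every $t\le s$, it returns a subtree of depth at most $h$ and size at most $t$ with the fewest mistakes on $A$. The minimum is over subtrees that are admissible at a position reached by $A$ whose ancestors test the features $U$.

One candidate is always the leaf with the majority label of $A$. If $h=0$ or $A=\emptyset$, we return this leaf. Otherwise, for each admissible test $x_i\le\theta$, we call $\mathrm{Search}$ on the two parts of $A$, with feature set $U\cup\{i\}$ and depth $h-1$. We combine the results for all size budgets $t_1,t_2\ge1$ with $t_1+t_2\le s$, and retain the best candidate for each $t$.

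Admissibility at a node depends only on its examples and on the features above it. Mistakes and sizes add over the two subtrees. By induction on $h$, the recursion is therefore exact, and $\mathrm{Search}(S,\emptyset,k)$ performs step 3.

There are at most $2(2M)^k$ calls. Computing frequencies and grids by sorting, and storing subtrees by pointers, each call takes $\operatorname{poly}(M,s)\,m\log m$ time apart from its recursive calls. Step 3 thus takes $(k/\epsilon)^{O(k)}\log^2(n/\delta)$ time. ∎

### A.2 Proof of Lemma 4.5 (Uniform Convergence)

We use the inequality of Vapnik and Chervonenkis (1971). Suppose a family of events induces at most $\Pi(q)$ subsets of any $q$ points. Then, for $m\ge2/a^2$, the probability that some event has empirical probability more than $a$ away from its true probability is at most $4\Pi(2m)e^{-ma^2/8}$.

There are at most $4^s$ binary tree shapes with at most $s$ leaves. On $q$ points, each internal node has at most $n(q+1)$ distinct tests, and each leaf has two possible labels. Since $f$ is fixed, the two kinds of events in the lemma together satisfy $\Pi(q)\le2(8n(q+1))^s$. With $a=\epsilon/8$, the failure probability is at most
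$$
8\,(24nm)^s\exp(-m\epsilon^2/512).
$$
The inequality $\ln z\le z$ gives
$$
s\ln m\le \frac{m\epsilon^2}{1024}+s\ln\frac{1024s}{\epsilon^2}.
$$
The failure probability is therefore at most $\delta/2$ for the sample size in Algorithm 2, once $c_0$ is large enough. ∎
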